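# The optimal annealing rate for multiple minima problems bounded by two quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the gradient flow, perturbed by a decreasing noise that is independent of the objective, finds the global minimizer $x_*$ of a function on $\mathbb R^d$ lying between two quadratics with curvatures $l<L$. Let $\kappa=L/l$. The rate $\|X_k-x_*\|^2\le\exp(-ak^{1/\kappa}/\log^bk)$ is achievable with high probability on the whole class if $b>(1+\frac d2)(1-\frac1\kappa)$. For all other $b$, there is one objective on which it has probability zero under every cooling schedule. With $J=\log\frac1\epsilon$, the least time needed to reach accuracy $\epsilon$ with probability $1-\delta$ is $J^\kappa\delta^{1-\kappa}\log^{d(\kappa-1)/2}(J/\delta)$, up to factors depending only on $d$, $l$ and $L$. We also prove a polylogarithmic complexity bound for a derivative-free variant, without assuming continuity.

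## 1 Introduction

Noise-based methods, such as perturbed gradient descent and simulated annealing, escape local minima by random perturbations whose size decreases with time. Their standard continuous model is

$$dX_t=-\nabla f(X_t)\,dt+\sqrt{2T(t)}\,dB_t,\tag{1.1}$$

where $B$ is a Brownian motion and the temperature $T$ is fixed in advance. In the presence of nonglobal wells, convergence with probability tending to one requires logarithmic cooling [3, 4, 5]. The resulting time to reach accuracy $\epsilon$ is exponential in $1/\epsilon$; see [6, 7] for quantitative results.

Luo, Xu and Dong [1] studied finite-difference derivative-free descent (FD-DFD), which follows the gradient of a Gaussian smoothing of $f$. They stated a linear rate, under a condition on the parameters, for the following class, which is also treated in [2].

**Assumption 1.** There are $x_*\in\mathbb R^d$ and $f_*\in\mathbb R$ such that, for all $x\in\mathbb R^d$,
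$$f_*+\frac l2\|x-x_*\|^2\le f(x)\le f_*+\frac L2\|x-x_*\|^2 .$$

They attribute this rate to the global information in a smoothed gradient, and contrast it with random noise, which carries none. This raises a question: how much is lost on this class by using noise alone? Such an objective may have wells at every scale around $x_*$, so a convex basin need never be reached.

We answer the question for (1.1), in every dimension and for every $\kappa=L/l>1$. Noise alone suffices, but the complexity $\log\frac1\epsilon$ becomes $(\log\frac1\epsilon)^{L/l}$, with an explicit iterated-logarithm correction. Theorem 2.3 gives the convergence rate and Corollary 2.1 gives the complexity. In both, the lower bound holds for all nonincreasing schedules and matches the upper bound, including the logarithmic factors.

The exponent is suggested by the freezing argument of Huse and Fisher [8]. A well at distance $r$ from $x_*$ can have height $lr^2/2$ and depth $(L-l)r^2/2$. If $\log T$ decreases at speed $\eta$, this well closes while it holds mass about $\eta^{1/(\kappa-1)}$, and the loss recurs at each of $\log\frac1\epsilon$ scales. On a fixed finite landscape, Catoni [9] proved that the largest ratio of depth to height determines the optimal exponent of the failure probability.

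The closest multiscale results that we know are those of Sorkin [10] and of Mangoubi and Vishnoi [11]. Sorkin obtains time polynomial in $1/\epsilon$ by geometric cooling on fractal landscapes. Mangoubi and Vishnoi anneal convex functions with small multiplicative perturbations, in polynomial time when the relative perturbation is about $1/d$. Our upper bound shares the idea of discarding a little mass in deep wells with analyses based on weak Poincaré inequalities [12, 13, 14]. Noise that depends on the objective value is a different mechanism, studied in [15, 16]. To our knowledge, none of these works determines the annealing rate under Assumption 1.

Sect. 2 proves the matching bounds. Sect. 3 compares them with FD-DFD, Sect. 4 treats a derivative-free variant, and Sect. 5 concludes.

## 2 Noise-based methods

Rescaling $f$, $T$ and time, we take $l=2$ and $f_*=0$. In proofs we also put $x_*=0$, so that
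$$\|x\|^2\le f(x)\le\kappa\|x\|^2 .$$
Let $\mathcal F$ be the class of $C^1$ functions that satisfy Assumption 1 with these constants and whose gradient grows at most linearly. This regularity only makes (1.1) well posed, and no estimate depends on it. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and $\kappa$ and may change between lines.

### 2.1 Excess over the Gibbs measure

Let $\mu_T\propto e^{-f/T}$ be the Gibbs probability density. In the variable $y=x/\sqrt T$ it becomes $\mu\propto e^{-V}$, where $V(y)=f(\sqrt Ty)/T$. We only use
$$\|y\|^2\le V(y)\le\kappa\|y\|^2+1,\tag{2.1}$$
where the extra $1$ leaves room for mollification. Let $\gamma$ be the Gaussian density proportional to $e^{-\kappa\|y\|^2}$. Then (2.1) gives
$$c\gamma\le\mu\le Ce^{-\|y\|^2},\qquad \mu(\|y\|^2>\Lambda)\le Ce^{-\Lambda/2}.\tag{2.2}$$

**Lemma 2.1.** *Let $g$ be bounded and measurable, with $\mu(g=0)\ge\frac12$. Then $\int g^2d\gamma\le C\operatorname{Var}_\gamma g$. If $g$ is also locally Lipschitz, then*
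$$\int(1+\|y\|^2)g^2\,d\gamma\le C\int\|\nabla g\|^2d\mu .$$

*Proof.* By (2.2), a fixed ball has $\mu$-measure at least $\frac34$, and $\mu\le C\gamma$ on that ball. Hence $\gamma(g=0)\ge c$. By Cauchy–Schwarz, $(\int g\,d\gamma)^2\le(1-c)\int g^2d\gamma$, which proves the first claim.

For the second, we may assume that the right side is finite. The Gaussian Poincaré inequality gives $\int g^2d\gamma\le C\int\|\nabla g\|^2d\gamma$. Integration by parts gives
$$2\kappa\int\|y\|^2g^2d\gamma=d\int g^2d\gamma+2\int g\,y\cdot\nabla g\,d\gamma
\le d\int g^2d\gamma+\kappa\int\|y\|^2g^2d\gamma+\frac1\kappa\int\|\nabla g\|^2d\gamma .$$
Combine these two bounds with $\gamma\le C\mu$. ∎

Put $M=(2\kappa)^{d/2}e^{2\kappa+1}$ and $m=\lceil2/(\kappa-1)\rceil$. For $h\ge0$ define
$$z(h)=\min\{(h/M-1)_+,1\},\qquad\Psi(h)=\int_0^hz(s)^m\,ds,\qquad H(h)=h\Psi'(h)-\Psi(h).$$
The function $\Psi$ is convex, nonnegative and $1$-Lipschitz. Considering $h\le2M$ and $h\ge2M$ separately, we find
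$$h\le\Psi(h)+2M,\qquad0\le H(h)\le2Mz(h)^m.\tag{2.3}$$
The *excess* of a subprobability density $p$ at temperature $T$ is
$$\mathcal E_T(p)=\int\Psi(p/\mu_T)\,d\mu_T .$$
Since $\Psi$ grows linearly, a trapped portion of $p$ contributes at most its mass, however deep the trap is.

We shall write $h=p/\mu_T$, $z=z(h)$ and $g=z^{(m+1)/2}$. Markov's inequality gives $\mu_T(g\ne0)\le1/M\le\frac12$, so Lemma 2.1 applies to $g$. We also use
$$Az^m-Bz^{m+1}\le A\min\{1,(A/B)^m\}\qquad(A\ge0,\ B>0,\ 0\le z\le1),\tag{2.4}$$
which holds because the left side is positive only if $z<A/B$.

### 2.2 Algorithms

A *schedule* is a deterministic, right-continuous, nonincreasing function $T:[0,\infty)\to(0,\infty)$. We write $\beta=1/T$. For a smooth schedule, $\eta=-T'/T$ is the *cooling speed*.

For $f\in\mathcal F$, equation (1.1) has a nonexplosive solution, which is unique in law and strong Markov. At constant temperature it preserves $\mu_T$. Its law on a bounded time interval is weakly continuous under locally uniform convergence of $\nabla f$ and bounded almost everywhere convergence of $T$ [17, Theorem 11.1.4].

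The class is invariant under $f\mapsto R^{-2}f(R\,\cdot)$. We therefore choose the unit of length so that a given point $\bar x$ satisfies $\|\bar x-x_*\|\le1$.

> **Algorithm 1 (Annealed gradient flow)**
> 1. Choose a smooth cooling speed $\eta(t)\in[0,1]$ and set $T(t)=\exp(-\int_0^t\eta)$.
> 2. Draw $X_0\sim\mathcal N(\bar x,(4\kappa)^{-1}I_d)$.
> 3. Run (1.1).

Since $\|x\|^2\le2\|x-\bar x\|^2+2$, the initial density satisfies $p_0\le M\mu_1$. Thus $\mathcal E_1(p_0)=0$. Our lower bounds allow any schedule and any initial law.

### 2.3 Analysis of the upper bound

For $0<\eta\le1$ define
$$\omega(\eta)=\eta^{\kappa/(\kappa-1)}\log^{d/2}(e/\eta),\qquad\omega(0)=0 .$$
We first show that the excess grows at rate at most $C\omega(\eta)$.

**Lemma 2.2.** *Let $f$ be smooth and equal to $\|x\|^2$ outside a compact set. Let $T$ be as in Algorithm 1, and suppose that (2.1) holds at all times in $[s,s']$. If a subprobability density $p_t$ evolves by (1.1), then*
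$$\mathcal E_{T(s')}(p_{s'})\le\mathcal E_{T(s)}(p_s)+C\int_s^{s'}\omega(\eta(t))\,dt .$$

*Proof.* The excess is $1$-Lipschitz in $L^1$ and the evolution is an $L^1$ contraction, so we may assume $p_s\in C_c^\infty$. Then $p_t$ is smooth, and it decays faster than any power together with its derivatives. Write $\mu_t$ for $\mu_{T(t)}$. We have
$$\partial_tp_t=\operatorname{div}(T\mu_t\nabla h),\qquad\partial_t\mu_t=-\eta\Big(\beta f-\int\beta f\,d\mu_t\Big)\mu_t .$$
The functions $\Psi'$ and $H$ are bounded, and the flux $T\mu_t\nabla h=T\nabla p_t+p_t\nabla f$ decays rapidly. We may therefore differentiate under the integral and integrate by parts:
$$\frac d{dt}\mathcal E_{T(t)}(p_t)=-T\int\nabla(z^m)\cdot\nabla h\,d\mu_t+\eta\int H(h)\Big(\beta f-\int\beta f\,d\mu_t\Big)d\mu_t .$$

Almost everywhere, $\nabla(z^m)\cdot\nabla h=\frac{4mM}{(m+1)^2}\|\nabla g\|^2$, and $T\|\nabla_xg\|^2=\|\nabla_yg\|^2$. We apply Lemma 2.1 to the first term. In the second we drop the subtracted mean, and use (2.3) and $Ve^{-V}\le(1+\|y\|^2)e^{-\|y\|^2}$. This gives
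$$\frac d{dt}\mathcal E_{T(t)}(p_t)\le\int(1+\|y\|^2)\Big[C\eta e^{-\|y\|^2}z^m-ce^{-\kappa\|y\|^2}z^{m+1}\Big]dy .$$

If $\eta=0$, the right side is nonpositive. Otherwise write $\eta=e^{-(\kappa-1)u}$ with $u\ge0$. By (2.4) and $m(\kappa-1)\ge2$, the bracket is at most
$$C\eta\,e^{-\|y\|^2-2(u-\|y\|^2)_+}=C\eta\,e^{-u}e^{-|\|y\|^2-u|}.$$
With $v=\|y\|^2$, the derivative is therefore at most
$$C\eta e^{-u}\int_0^\infty(1+v)v^{d/2-1}e^{-|v-u|}dv\le C\eta e^{-u}(1+u)^{d/2}\le C\omega(\eta).\qquad∎$$

**Theorem 2.1.** *Let $f\in\mathcal F$. For any finite or infinite increasing sequence of times $t_k$ and any $\Lambda_k\ge0$, Algorithm 1 satisfies*
$$\mathbb P\big(\|X_{t_k}-x_*\|^2>\Lambda_kT(t_k)\text{ for some }k\big)\le C_0\int_0^{\sup t_k}\omega(\eta(t))\,dt+C_0\sum_ke^{-\Lambda_k/2},$$
*where $C_0\ge1$ depends only on $d$ and $\kappa$.*

*Proof.* It suffices to treat finitely many times. Suppose first that $f$ is as in Lemma 2.2. At time $t_k$, kill the process if it lies in $U_k=\{\|x\|^2>\Lambda_kT(t_k)\}$, and let $p_t$ be the density of the survivors.

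This killing lowers the excess by $\int_{U_k}\Psi(h)\,d\mu_{T(t_k)}$. By (2.3), the killed mass is at most this decrease plus $2M\mu_{T(t_k)}(U_k)$. The excess starts at zero and stays nonnegative, so by Lemma 2.2 the decreases sum to at most $C\int\omega(\eta)\,dt$. The claim follows from (2.2).

For general $f\in\mathcal F$, let
$$f_n=\chi_n\,(f*\rho_n)+(1-\chi_n)\|x\|^2,$$
where the $\rho_n$ are even mollifiers and the smooth compactly supported cutoffs $\chi_n\in[0,1]$ equal $1$ on $\{\|x\|\le n\}$. Then $\|x\|^2\le f_n\le\kappa\|x\|^2+o(1)$ uniformly, so (2.1) holds up to the last time $t_k$ for large $n$. Also $\nabla f_n\to\nabla f$ locally uniformly. The event in the theorem is open in path space, so the bound passes to the limit. ∎

### 2.4 Analysis of the lower bound

We build radial objectives by adding thin spherical walls to $\|x\|^2$. Fix an integer $n_\circ\ge6/(\kappa-1)$ and a number $\theta\in(0,\frac16]$ with
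$$3\cdot2^d\theta(\kappa-1)\le\frac2{d+2}.$$
Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $(0,3\theta)$ and equals $1$ on $[\theta,2\theta]$.

Take a finite or infinite sequence of integer pairs $(n_i,S_i)$, $i\ge1$, with $n_i\ge n_\circ$ and $S_i\ge1$. Put $R_0=1$ and $R_i=R_{i-1}(1+1/n_i)^{-n_iS_i}$, so that
$$e^{-S_i}\le R_i/R_{i-1}\le2^{-S_i}.\tag{2.5}$$
Divide the *block* $[R_i,R_{i-1}]$ into $n_iS_i$ *shells* whose endpoints have ratio $1+1/n_i$. Number all endpoints as $1=r_0>r_1>\cdots$. If shell $j$, namely $[r_j,r_{j-1}]$, lies in block $i$, its width is $w_j=r_j/n_i$. Writing $r=\|x\|$, define
$$f(r)=r^2+\chi\Big(\frac{r-r_j}{w_j}\Big)(\kappa r_j^2-r^2)\quad\text{on shell }j,\qquad f(r)=r^2\quad\text{elsewhere}.\tag{2.6}$$

Since $(1+1/n_i)^2\le1+3/n_i\le\kappa$, we have $r^2\le f(r)\le\kappa r_j^2$ on shell $j$. Hence Assumption 1 holds. On block $i$ we have $|f'|\le Cn_ir$ and $|f''|\le Cn_i^2$. Thus $f\in\mathcal F$ if there are finitely many blocks, in which case $f$ is smooth, or if $n_iR_{i-1}\to0$. The gradient is Lipschitz if the $n_i$ are bounded. In this subsection $f\in\mathcal F$ is given by (2.6).

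The radius $\|X_t\|$ is a Markov process, and two copies with ordered initial radii can be coupled to stay ordered. To do so, run them independently until their radii meet, and afterwards let one be a rotation of the other.

For $\beta\ge0$, let $\nu_{\beta,R}$ be the law of $\|x\|$ under the density proportional to $e^{-\beta f}$ on the ball $B_R=\{\|x\|\le R\}$. The next two lemmas bound from below the mass behind each wall, and bound from above its chance of escaping.

**Lemma 2.3.** *Let $R>0$ and $0\le\beta'\le\beta''$.*

1. *The law $\nu_{\beta',R}$ stochastically dominates $\nu_{\beta'',R}$.*
2. *If $\beta'\le\beta(t)\le\beta''$ on $[s,s')$ and $\|X_s\|$ dominates $\nu_{\beta',R}$, then $\|X_{s'}\|$ dominates $\nu_{\beta'',R}$.*

*Proof.* Each wall lies at the inner end of its shell, so it occupies at most a fraction $3\theta$ of the shell's volume. Since $r_{j-1}\le2r_j$, the walls occupy at most a fraction $3\cdot2^d\theta$ of any ball $B_r$. The mean of $\|x\|^2$ over $B_r$ is $\frac d{d+2}r^2$. By the choice of $\theta$, the mean of $f$ over $B_r$ is at most $r^2$. As $(r^2-f)(e^{-\beta f}-e^{-\beta r^2})\ge0$, we obtain
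$$\int_{B_r}(r^2-f)e^{-\beta f}\ge e^{-\beta r^2}\int_{B_r}(r^2-f)\ge0 .$$

Let $Z_\beta(r)=\int_{B_r}e^{-\beta f}$ and $\bar f_\beta(r)=-\partial_\beta\log Z_\beta(r)$. We have shown that $\bar f_\beta(r)\le r^2\le f(r)$. Hence
$$\partial_r\bar f_\beta(r)=\big(f(r)-\bar f_\beta(r)\big)\,\partial_r\log Z_\beta(r)\ge0 .$$
For $r\le R$ it follows that $\partial_\beta\log\big(Z_\beta(r)/Z_\beta(R)\big)=\bar f_\beta(R)-\bar f_\beta(r)\ge0$. This proves part 1.

Now let $\beta$ be constant, and start from the density $e^{-\beta f}\mathbf 1_{B_R}/Z_\beta(R)$. By invariance of the Gibbs measure, all later densities are at most $e^{-\beta f}/Z_\beta(R)$. So the radius continues to dominate $\nu_{\beta,R}$. Together with the ordered coupling and part 1, this proves part 2 for step schedules. The general case follows by approximation, because weak limits preserve stochastic order. ∎

Consider one block with parameters $(n,S)$, a number $u\ge n$ and a deadline $\tau\ge0$. For each shell $j$ in the block, put
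$$\beta_j=u/r_j^2,\qquad s_j=\inf\{t\ge0:\beta(t)\ge\beta_j\}\in[0,\infty].$$
If $s_j<\tau$, let $P_j$ be the supremum of $\mathbb P(\|X_\tau\|\le r_j\mid\|X_{s_j}\|=r)$ over $r\ge r_j+w_j/2$. Otherwise let $P_j=0$.

**Lemma 2.4.** *The sum over the block satisfies $\sum_jP_j\le Cn(S+\tau)e^{-(\kappa-1-3/n)u}$.*

*Proof.* Put $\Delta=\kappa-1-3/n\ge(\kappa-1)/2$. On the outer half of shell $j$ we have $f(r)-\kappa r_j^2\le-\Delta r_j^2$.

Let $\zeta$ be smooth and nonincreasing, equal to $1$ up to $r_j+w_j/2$ and to $0$ from $r_{j-1}$ on, with $|\zeta'|\le3/w_j$. For $r\ge r_j$ define
$$G(\beta,r)=\frac1{\theta w_j}\int_r^\infty e^{\beta(f(\rho)-\kappa r_j^2)}\zeta(\rho)\,d\rho .$$
This function is nonnegative and nonincreasing in both variables. The flat top of the wall gives $G(\beta,r_j)\ge1$. For $r\ge r_j+w_j/2$ we have $G(\beta,r)\le\theta^{-1}e^{-\Delta\beta r_j^2}$.

When the generator at temperature $T=1/\beta$ is applied to $G$, the terms containing $f'$ cancel:
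$$T\Big(G_{rr}+\frac{d-1}rG_r\Big)-f'G_r\le-\frac T{\theta w_j}e^{\beta(f-\kappa r_j^2)}\zeta'\le\frac{3T}{\theta w_j^2}e^{-\Delta\beta r_j^2}.$$
For $t\ge s_j$ we have $T(t)/w_j^2\le n^2/u\le n$. Apply Itô's formula to $G(\beta(t),\|X_t\|)$ from time $s_j$, stopped at $\tau$ or on reaching $r_j$. Increases of $\beta$, including jumps, contribute nonpositive terms. Hence, if $s_j<\tau$,
$$P_j\le Ce^{-\Delta u}+Cn\int_{s_j}^\tau e^{-\Delta\beta(t)r_j^2}\,dt .$$

For fixed $t$, the numbers $\beta(t)r_j^2$ with $s_j\le t$ are at least $u$. Consecutive ones differ by at least $2u/n\ge2$. The integrands therefore sum to at most $Ce^{-\Delta u}$. Summing over the $nS$ shells proves the lemma. ∎

**Theorem 2.2.** *Let $f\in\mathcal F$ be given by (2.6). For $i_0\le i\le i_1$, let $u_i\ge n_i$ and $\tau_i\ge0$ be nondecreasing in $i$. Take any schedule and any initial law with $\|X_0\|\ge R_{i_0-1}$. Then $q=\mathbb P(\|X_{\tau_i}\|\le R_i\text{ for all }i_0\le i\le i_1)$ satisfies*
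$$1-q\ge c_1\sum_{i=i_0}^{i_1}S_iu_i^{d/2}e^{-(1+3/n_i)u_i}\Big[q-C_1\Big(1+\frac{\tau_i}{S_i}\Big)e^{-(\kappa-1-3/n_i)u_i}\Big]_+,\tag{2.7}$$
*where $c_1,C_1>0$ depend only on $d$ and $\kappa$.*

*Proof.* Let $j_0,\dots,j_1$ be the shells in these blocks, and let $i(j)$ be the block of shell $j$. Define $\beta_j,s_j,P_j$ using $u_{i(j)}$ and $\tau_{i(j)}$. Put
$$t_j=\min\{s_j,\tau_{i(j)}\},\qquad\tilde\beta_j=\min\{\beta_j,\beta(t_j)\},$$
with the conventions $t_{j_0-1}=\tilde\beta_{j_0-1}=0$ and $i(j_0-1)=i_0$. Both sequences are nondecreasing, and $\tilde\beta_{j-1}\le\beta(t)\le\tilde\beta_j$ on $[t_{j-1},t_j)$. Define
$$v_j(r)=\mathbb P\big(\|X_{\tau_i}\|\le R_i\text{ for all }i(j)\le i\le i_1\ \big|\ \|X_{t_j}\|=r\big),\qquad Q_j=\int v_j\,d\nu_{\tilde\beta_j,r_j}.$$
By the ordered coupling, each $v_j$ is nonincreasing. In particular $q\le Q_{j_0-1}$. The Markov property and Lemma 2.3 give
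$$Q_{j-1}\le\int v_j\,d\nu_{\tilde\beta_j,r_{j-1}}.$$

Under the measure on the right, the conditional mean of $v_j$ on $[0,r_j]$ is $Q_j$. On shell $j$ we have $v_j\le Q_j$ by monotonicity. On its outer half we also have $v_j\le P_j$, because $R_{i(j)}\le r_j$. (If $t_j=\tau_{i(j)}$, then $v_j=0$ there.) If $A_j$ denotes the mass of this outer half, we get
$$Q_{j-1}\le Q_j-A_j(Q_j-P_j)_+ .$$
Thus every $Q_j$ lies in $[q,1]$, and summation yields
$$1-q\ge\sum_jA_j(q-P_j)_+ .$$

By part 1 of Lemma 2.3 and $Z_\beta(r)\le C\beta^{-d/2}$, every shell in block $i$ satisfies
$$A_j\ge\nu_{\beta_j,r_{j-1}}\big([r_j+\tfrac{w_j}2,r_{j-1}]\big)\ge c\,r_j^{d-1}w_j\,\beta_j^{d/2}e^{-\beta_jr_{j-1}^2}\ge\frac c{n_i}u_i^{d/2}e^{-(1+3/n_i)u_i}.$$
Within that block, $\sum_j(q-P_j)_+\ge(n_iS_iq-\sum_jP_j)_+$. Lemma 2.4 now gives (2.7). ∎

### 2.5 Convergence rate and complexity

Say that $X$ *converges at rate $\psi$* if there are $a>0$ and $k_0$, possibly random, such that $\|X_k-x_*\|^2\le e^{-a\psi(k)}$ for all integers $k\ge k_0$. Linear convergence is the case $\psi(k)=k$. Put
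$$\psi_b(k)=\frac{k^{1/\kappa}}{\log^bk},\qquad b_*=\Big(1+\frac d2\Big)\Big(1-\frac1\kappa\Big).$$

**Theorem 2.3.** *Let $d\ge1$ and $\kappa>1$.*

1. *If $b>b_*$ and $0<\delta<1$, there is a schedule such that, for every $f\in\mathcal F$ with $\|x_*-\bar x\|\le1$, Algorithm 1 converges at rate $\psi_b$ with probability at least $1-\delta$.*
2. *There is $f\in\mathcal F$ on which convergence at rate $\psi_{b_*}$ has probability zero, for every schedule and every initial law.*
3. *If $1/\kappa<\alpha\le1$, there is $f\in\mathcal F$ with Lipschitz gradient on which convergence at rate $k^\alpha$ has probability zero, for every schedule and every initial law.*

*Proof.* **Part 1.** Let $\eta_1(t)=(t+e)^{1/\kappa-1}\log^{-b}(t+e)$. As $t\to\infty$,
$$\omega(\eta_1(t))=O\big(t^{-1}(\log t)^{d/2-b\kappa/(\kappa-1)}\big),$$
which is integrable because $b>b_*$. For $a\le1$ we have $\omega(a\eta_1)\le\omega(a)\omega(\eta_1)$. So $\eta=a\eta_1$ satisfies $C_0\int_0^\infty\omega(\eta)\le\delta/2$ when $a$ is small.

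Apply Theorem 2.1 with $t_k=k$ and $\Lambda_k=2\log(4C_0k^2/\delta)$. With probability at least $1-\delta$, we have $\|X_k-x_*\|^2\le\Lambda_kT(k)$ for all $k\ge1$. Since $\log(1/T(k))\sim a\kappa\psi_b(k)$, the claim follows.

**Part 2.** Use (2.6) with
$$S_i=2^i,\qquad n_i=u_i=n_\circ+\big\lceil\log\big(2^ii^{1+d/2}\log(i+2)\big)\big\rceil .$$
By (2.5), $n_iR_{i-1}\to0$ and $R_i^2\ge\exp(-2^{i+2})$.

Fix a schedule, a starting point $x\ne0$, and constants $a$ and $k_0$. Suppose that the event
$$E=\{\|X_k\|^2\le e^{-a\psi_{b_*}(k)}\text{ for all }k\ge k_0\}$$
has positive probability. Let $\tau_i=\lceil K2^{\kappa i}i^{\kappa b_*}\rceil$. If $K$ is large, then $a\psi_{b_*}(\tau_i)\ge2^{i+2}$ for all large $i$. Thus, for large $i_0$, Theorem 2.2 applies and $q\ge\mathbb P(E)$ for every $i_1$.

Since $\kappa b_*=(1+d/2)(\kappa-1)$, we have
$$\Big(1+\frac{\tau_i}{S_i}\Big)e^{-(\kappa-1)u_i+3}=O\big((\log i)^{1-\kappa}\big)\to0,\qquad S_iu_i^{d/2}e^{-u_i-3}\ge\frac c{i\log(i+2)} .$$
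For large $i_0$, every bracket in (2.7) is therefore at least $\mathbb P(E)/2$, and the sum diverges as $i_1\to\infty$. This contradiction shows that $\mathbb P(E)=0$.

A countable union over $a$ and $k_0$ proves the claim for starting points $x\ne0$. For an arbitrary initial law, restart the process at time $1$. We have $X_1\neq0$ almost surely by Girsanov's theorem, and convergence at rate $\psi_{b_*}$ is unaffected by this time shift.

**Part 3.** Fix an integer $n\ge n_\circ$ with $\kappa/(1+3/n)>1/\alpha$. Take
$$n_i=n,\qquad S_i=2^i,\qquad u_i=n+\frac{i\log2}{1+3/n},\qquad\tau_i=\lceil K2^{i/\alpha}\rceil .$$
The resulting $f$ has Lipschitz gradient. In (2.7), the factors before the brackets are bounded below by a positive constant. The subtracted terms are $O(2^{i(1/\alpha-\kappa/(1+3/n))})$ and tend to zero. The argument of part 2 now applies with $k^\alpha$ in place of $\psi_{b_*}(k)$. ∎

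Let $\tau_*(\epsilon,\delta)$ be the infimum of the times $\tau$ for which some schedule and some initial law give $\mathbb P(\|X_\tau-x_*\|^2\le\epsilon)\ge1-\delta$ for all $f\in\mathcal F$ with $\|x_*-\bar x\|\le1$.

**Corollary 2.1 (Complexity bound).** *There is $\epsilon_0=\epsilon_0(d,\kappa)>0$ such that, for $\epsilon\le\epsilon_0$, $\epsilon\le\delta\le\frac18$ and $J=\log\frac1\epsilon$,*
$$c\le\frac{\tau_*(\epsilon,\delta)}{J^\kappa\,\delta^{1-\kappa}\,\log^{d(\kappa-1)/2}(J/\delta)}\le C .$$
*The upper bound is attained by geometric cooling. The lower bound holds even if the objectives are required to be $C^\infty$.*

*Proof.* Put $N=J/\delta$, which is large when $\epsilon_0$ is small.

For the upper bound, take
$$\eta=\big(aN^{-1}\log^{-d/2}N\big)^{\kappa-1},\qquad\Lambda=2\log(2C_0/\delta),\qquad\tau=\eta^{-1}\log(\Lambda/\epsilon)\le2J/\eta ,$$
with $a\in(0,1)$. Then $\Lambda T(\tau)=\epsilon$. By Theorem 2.1, the failure probability is at most
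$$\frac\delta2+2C_0J\eta^{1/(\kappa-1)}\log^{d/2}\frac e\eta\le\frac\delta2+C\delta\,a\log^{d/2}\frac ea .$$
This is at most $\delta$ for a small constant $a$.

For the lower bound, fix a schedule, an initial law and a time $\tau$ that meet the requirement. For a unit vector $e_1$, the open unit balls around $\bar x\pm e_1$ are disjoint. So one of these two points, which we take as $x_*$, satisfies $\mathbb P(\|X_0-x_*\|\ge1)\ge\frac12$.

Center (2.6) at $x_*$ and use a single block. Let $S=\lfloor J/2\rfloor$, and let $n=u$ be the least integer with $u\ge n_\circ$ and
$$C_1(1+\tau/S)e^{3-(\kappa-1)u}\le\tfrac14 .$$
This objective is smooth, and $R_1^2\ge\epsilon$ by (2.5). Conditionally on $\|X_0-x_*\|\ge1$, the probability $q$ in Theorem 2.2 satisfies $1-q\le2\delta\le\frac14$. Hence (2.7) gives $2\delta\ge cSu^{d/2}e^{-u}$, that is, $e^u\ge cNu^{d/2}$.

For large $N$ this first yields $u\ge\frac12\log N>n_\circ$, and then $e^u\ge cN\log^{d/2}N$. By the minimality of $u$,
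$$1+\tau/S\ge ce^{(\kappa-1)u}\ge c\big(N\log^{d/2}N\big)^{\kappa-1}.$$
The right side exceeds $2$ for small $\epsilon_0$, and the lower bound follows. ∎

## 3 Comparison of annealing and FD-DFD

Methods that compare function values at distant points can converge linearly under Assumption 1. This can be seen independently of the analyses in [1, 2]. If a ball of radius $r$ contains $x_*$, the best point of an $r/(2\sqrt\kappa)$-net of that ball lies within $r/2$ of $x_*$. Repeating this step takes $O(J)$ evaluations for fixed $d$ and $\kappa$.

Theorem 2.3 shows that (1.1) cannot match this rate for any $\kappa>1$, even with Lipschitz gradients. In this sense the distinction drawn in [1] is real. It costs only a power of $J$, however, and annealing needs no restriction on $\kappa$. For instance, the first example in [1] belongs to the class with $d=1$ and $\kappa=3$. On that class $b_*=1$, and the optimal time is of order $J^3\delta^{-2}\log(J/\delta)$.

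FD-DFD shrinks its sampling variance by a fixed factor per iteration. Geometric decay is also optimal in order for annealing, but its speed must depend on the target accuracy. With a fixed small speed $\eta$, the worst-case loss of probability is of order $\omega(\eta)$ per unit time, as long as the total loss is small.

## 4 A derivative-free variant

The excess functional also gives a bound on function evaluations. The following Metropolis method uses Gaussian samples around the current iterate, as FD-DFD does, and one new evaluation per step.

> **Algorithm 2 (Annealed random search)**
> 1. Choose $\sigma>0$ and speeds $\eta_k\ge0$. Set $T_0=1$ and draw $x_0\sim\mathcal N(\bar x,(4\kappa)^{-1}I_d)$.
> 2. For $k=1,2,\dots$, set $T_k=e^{-\eta_k}T_{k-1}$ and draw $x'\sim\mathcal N(x_{k-1},\sigma^2T_kI_d)$. Set $x_k=x'$ with probability $\frac12\min\{1,e^{(f(x_{k-1})-f(x'))/T_k}\}$, and $x_k=x_{k-1}$ otherwise.

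Define
$$D=\min_{0\le a\le1}\Big\{\frac{(1-a)^2}{2\sigma^2}+(\kappa a^2-1)_+\Big\}.$$
Then $0<D<\kappa-1$. Moreover, $D\to\kappa-1$ as $\sigma\to0$ and $D\to0$ as $\sigma\to\infty$. The gain over the diffusion comes from jumping across walls. In this section constants may also depend on $\sigma$ and on the exponent $\lambda$ below.

**Theorem 4.1.** *Let $0<\lambda<1/D$. There are $C,\eta_\circ>0$ such that the following holds for every measurable $f$ satisfying Assumption 1 with $\|x_*-\bar x\|\le1$. If all $\eta_k\le\eta_\circ$, then for any $K\le\infty$ and $\Lambda_k\in[0,\infty]$,*
$$\mathbb P\big(\|x_k-x_*\|^2>\Lambda_kT_k\text{ for some }1\le k\le K\big)\le C\sum_{k=1}^K\big(\eta_k^{1+\lambda}+e^{-\Lambda_k/2}\big).$$

*Proof.* Define the excess as in Sect. 2.1, now with $m=\lceil\lambda\rceil$. By the killing argument of Theorem 2.1, it suffices to show that step $k$ raises the excess of any subprobability density $p$ by at most $C\eta^{1+\lambda}$, where $\eta=\eta_k$.

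Choose $\varepsilon>0$ with $\varepsilon+\lambda(D+2\varepsilon)<1$, and let $\eta_\circ=\varepsilon/(2\kappa)$. Define $y,V,h,z,g$ at temperature $T_k$. Here $\|y\|^2\le V\le\kappa\|y\|^2$.

*Cooling.* For fixed $p\ge0$, the function $v\mapsto v\Psi(p/v)$ is convex with derivative $-H(p/v)$. Also $\mu_{T_{k-1}}\le e^{\eta V}\mu_{T_k}$, and $e^{\eta V}-1\le\eta Ve^{\eta V}\le C\eta e^{\varepsilon\|y\|^2}$. By (2.3),
$$\mathcal E_{T_k}(p)-\mathcal E_{T_{k-1}}(p)\le\int H(h)(\mu_{T_{k-1}}-\mu_{T_k})\le C\eta\int z^me^{\varepsilon\|y\|^2}e^{-V}dy.\tag{4.1}$$

*Moving.* For $h_1\le h_2$ and $z_i=z(h_i)$,
$$\frac{\Psi(h_1)+\Psi(h_2)}2-\Psi\Big(\frac{h_1+h_2}2\Big)=\frac12\int_{h_1}^{h_2}\min\{s-h_1,h_2-s\}\Psi''(s)\,ds
\ge\frac{mM}2\int_{z_1}^{z_2}\min\{s-z_1,z_2-s\}s^{m-1}ds .$$
This is at least $cz_2^{m-1}(z_2-z_1)^2$, and hence at least $c\big(z_2^{(m+1)/2}-z_1^{(m+1)/2}\big)^2$.

The transition kernel is $(I+\mathsf K)/2$, where the Metropolis kernel $\mathsf K$ is reversible for $\mu$. It replaces $h(y)$ by $\int\frac{h(y)+h(y')}2\mathsf K(y,dy')$. By Jensen's inequality and the last estimate, it lowers the excess by at least $c\mathcal D$, where
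$$\mathcal D=\iint(g(y)-g(y'))^2\varphi(y-y')\min\{e^{-V(y)},e^{-V(y')}\}\,dy\,dy'$$
and $\varphi$ is the density of $\mathcal N(0,\sigma^2I_d)$.

Random walk Metropolis with a Gaussian target and Gaussian increments of any fixed variance has a positive spectral gap [18]. Since $V\le\kappa\|y\|^2$, this fact and Lemma 2.1 give $\mathcal D\ge c\operatorname{Var}_\gamma g\ge c\int g^2d\gamma$. Now put
$$W(y)=\int\varphi(y-y')\min\{1,e^{\|y\|^2-\kappa\|y'\|^2}\}\,dy' .$$
The product $e^{-V(y)}\min\{1,e^{\|y\|^2-\kappa\|y'\|^2}\}$ is bounded both by $e^{-\kappa\|y'\|^2}$ and by $\min\{e^{-V(y)},e^{-V(y')}\}$. Using $g(y)^2\le2(g(y)-g(y'))^2+2g(y')^2$, we obtain
$$\int g^2We^{-V}dy\le2\mathcal D+C\int g^2d\gamma\le C\mathcal D.\tag{4.2}$$

Let $a$ attain the minimum defining $D$. If $\|y'-ay\|\le1/(1+\|y\|)$, then $\|y-y'\|^2\le(1-a)^2\|y\|^2+3$ and $\|y'\|^2\le a^2\|y\|^2+3$. Integrating over these $y'$ gives
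$$W(y)\ge c(1+\|y\|)^{-d}e^{-D\|y\|^2}\ge ce^{-(D+\varepsilon)\|y\|^2}.$$

*Net change.* By (4.1), (4.2), (2.4) and $\min\{1,v^m\}\le v^\lambda$, the excess increases by at most
$$\int\Big[C\eta e^{\varepsilon\|y\|^2}z^m-ce^{-(D+\varepsilon)\|y\|^2}z^{m+1}\Big]e^{-V}dy\le C\eta^{1+\lambda}\int e^{(\varepsilon+\lambda(D+2\varepsilon)-1)\|y\|^2}dy\le C\eta^{1+\lambda}.\qquad∎$$

For small $\epsilon\le\delta$, take the constant speed $\eta=c(\delta/J)^{1/\lambda}$ and test only the last iterate, as in Corollary 2.1. Algorithm 2 then reaches accuracy $\epsilon$ with probability at least $1-\delta$ in $O\big(J(J/\delta)^{1/\lambda}\big)$ function evaluations. Taking instead $\eta_k=ak^{\alpha-1}$ with small $a$ gives convergence at rate $k^\alpha$ with probability at least $1-\delta$, for every $0<\alpha<1/(1+D)$.

## 5 Conclusions

On objectives bounded by two quadratics, the gradient flow with objective-independent noise converges at a stretched exponential rate whose optimal exponent is $l/L$. We have also identified the critical logarithmic correction and the optimal time up to constant factors. These constants grow quickly with $d$, so the results concern fixed dimension. The lower bounds cover the diffusion with nonincreasing schedules. Whether reheating helps, and whether the exponent $1+D$ for Algorithm 2 is optimal, are not settled here.
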